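# A short convergence proof for cyclic and simultaneous iterations for the matrix equations $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns a system of matrix equations $A_iXB_i=F_i$ with a unique solution. We give one short proof of convergence for both the cyclic and the simultaneous gradient algorithms of Tang, Peng and Yue, over their whole range of step sizes. For the simultaneous algorithm, the equations with positive weight must determine the solution. This condition is necessary, and it is missing from the original statement. The proof multiplies out the error operator and applies the triangle inequality once. It also gives an explicit linear rate.

**Keywords** Linear matrix equations · Cyclic iteration · Simultaneous iteration · Averaged operators

## 1 Introduction

Systems of linear matrix equations arise in control and in image restoration, where their size often calls for iterative methods. We consider

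$$A_iXB_i=F_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $A_i\in\mathbb R^{p_i\times m}$, $B_i\in\mathbb R^{n\times q_i}$ and $F_i\in\mathbb R^{p_i\times q_i}$ are given and $X\in\mathbb R^{m\times n}$ is unknown.

Ding, Liu and Ding [1] studied a gradient iteration for (1.1). Tang, Peng and Yue [2] then proposed a cyclic and a simultaneous algorithm with step size

$$0<\mu<\frac2L,\qquad L=\max_i\rho(A_iA_i^T)\,\rho(B_i^TB_i), \tag{1.2}$$

where $\rho$ is the spectral radius. Their main results, Theorems 4.1 and 5.1 of [2], assert convergence when (1.1) has a unique solution. The proofs start from Fejér monotonicity and summability of the squared residuals. In the cyclic case they go on to compare iterates at shifted indices.

Other proofs are available from general theory. Bauschke, Noll and Phan [3, Theorem 6.1] treat cyclic and parallel iterations of averaged operators through regularity estimates. A Kaczmarz sweep can also be analysed through its triangular, SOR-type representation; see [4, 5].

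The simplest earlier proof we know is the paracontraction argument (see [6, 7]). With $T_i$ denoting the error operator of the $i$th step, it has three stages:

1. Show that $\|T_iE\|_F<\|E\|_F$ unless $T_iE=E$.
2. Follow $E$ through a sweep, and show inductively that if its norm is preserved then every $T_i$ fixes it.
3. Use compactness of the unit sphere to obtain $\|T_N\cdots T_1\|<1$.

Weighted averages of the $T_i$ need a separate argument, and variable step sizes need a further uniformity argument.

Our purpose is to replace these stages by the distributive law. Each step has the form $T_i=(1-t)I+tU_i$ with $0<t<1$ and $\|U_i\|\le1$. When multiplied out, a sweep is a convex combination of operators of norm at most one, and it contains a positive multiple of

$$G=I+U_1+\dots+U_N.$$

So does a simultaneous step with positive weights. The operator $G$ is self-adjoint, and uniqueness of the solution gives $\|G\|<N+1$ at once. The triangle inequality then finishes both proofs.

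The paracontraction proof is itself short, so the gain over it lies in the ingredients more than in the number of lines. We need no strict estimate for the individual steps, no analysis of equality along a sweep, and no extremal vector for a nonsymmetric product. The only strict estimate concerns $G$, which does not depend on the step size or on the order of the equations. The same inequality covers both algorithms and variable step sizes, with explicit constants.

Several ideas here are borrowed. The form $(1-t)I+tU$ is that of an averaged operator, and products of averaged operators are well known to be averaged [8]. In the linear case this follows by keeping the constant term of the expansion; we keep the linear terms too. The closest idea we know is a lemma of Jadbabaie, Lin and Morse [9]: a product of nonnegative matrices with positive diagonals dominates, entrywise, a positive multiple of their sum. Splitting off a good part of a convex combination is Doeblin's device for Markov chains. Kwon, Jones and Qin [10, Theorem 1.3], following Gaitonde and Mossel [11], use an expansion of this kind in the opposite direction, to bound a random scan by deterministic sweeps. We have not found the present argument written down for these iterations. None of the cited results is used in our proofs.

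Section 2 contains two lemmas. Sections 3 and 4 treat the cyclic and the simultaneous method. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

We equip $\mathbb R^{m\times n}$ with the inner product $\langle E,Y\rangle=\operatorname{tr}(Y^TE)$ and the Frobenius norm $\|\cdot\|_F$. For a linear operator on this space, $\|\cdot\|$ is the induced norm, and $I$ is the identity operator. We use two standard facts:

- $\|AEB\|_F^2\le\rho(AA^T)\rho(B^TB)\|E\|_F^2$.
- The norm of a self-adjoint operator is the largest modulus of its eigenvalues.

Throughout, (1.1) has a unique solution $X$, so that $L>0$. Define

$$U_iE=E-\frac2L\,A_i^TA_iEB_iB_i^T,\qquad G=I+\sum_{i=1}^NU_i,\qquad \gamma=N+1-\|G\|.$$

For $\mu$ as in (1.2), put $t=\mu L/2\in(0,1)$. Since $F_i=A_iXB_i$, every matrix $Y$ satisfies

$$Y+\mu A_i^T(F_i-A_iYB_i)B_i^T-X=T_i(Y-X),\qquad T_i:=(1-t)I+tU_i. \tag{2.1}$$

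**Lemma 2.1** *We have $\|U_i\|\le1$ for every $i$, and $\gamma>0$.*

*Proof* The expression $\langle U_iE,Y\rangle=\langle E,Y\rangle-\frac2L\langle A_iEB_i,A_iYB_i\rangle$ is symmetric in $E$ and $Y$, so $U_i$ is self-adjoint. If $\|E\|_F=1$, then

$$\langle U_iE,E\rangle=1-\frac2L\|A_iEB_i\|_F^2\in[-1,1].$$

Hence $\|U_i\|\le1$. At least one of these $N$ numbers is less than $1$, because $X+E$ does not solve (1.1). The eigenvalues of the self-adjoint operator $G$ therefore lie in $[1-N,\,N+1)$, and $\|G\|<N+1$. □

**Lemma 2.2** *Let $Q$ be a convex combination of operators of norm at most one. Suppose that $I,U_1,\dots,U_N$ occur as $N+1$ of its terms, each with coefficient at least $\delta>0$. Then*

$$\|Q\|\le1-\gamma\delta<1.$$

*Proof* The operator $Q-\delta G$ is a combination of the same operators, with nonnegative coefficients summing to $1-(N+1)\delta$. Thus

$$\|Q\|\le\delta\|G\|+1-(N+1)\delta=1-\gamma\delta. \qquad\square$$

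## 3 Cyclic iterative method

Let $[k]$ be the element of $\{1,\dots,N\}$ congruent to $k$ modulo $N$.

**Algorithm 1** ([2, Algorithm 1]) Choose $X(0)$, and for $k\ge1$ set

$$X(k)=X(k-1)+\mu A_{[k]}^T\big(F_{[k]}-A_{[k]}X(k-1)B_{[k]}\big)B_{[k]}^T.$$

The next result is Theorem 4.1 of [2], with a rate added.

**Theorem 3.1** *Suppose that (1.1) has a unique solution $X$ and that $0<\mu<2/L$. Then Algorithm 1 converges to $X$ from every $X(0)$. More precisely, with $\delta=(1-t)^{N-1}\min\{t,1-t\}$,*

$$\|X(k)-X\|_F\le(1-\gamma\delta)^s\,\|X(0)-X\|_F\qquad(s\ge1,\ k\ge sN).$$

*Proof* By (2.1), each sweep applies to the error the operator

$$T_N\cdots T_1=\sum_{J\subseteq\{1,\dots,N\}}t^{|J|}(1-t)^{N-|J|}\,U_J.$$

Here $U_J$ is the product of the $U_i$, $i\in J$, in decreasing order of index, and $U_\emptyset=I$. The coefficients sum to $1$, and $\|U_J\|\le1$. The coefficient of $I$ is $(1-t)^N$, and that of each $U_i$ is $t(1-t)^{N-1}$. Lemma 2.2 gives $\|T_N\cdots T_1\|\le1-\gamma\delta<1$. An unfinished sweep does not increase the error, since $\|T_i\|\le1$. □

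## 4 Simultaneous iterative method

Let $w_1,\dots,w_N\ge0$ have sum $1$.

**Algorithm 2** ([2, Algorithm 3]) Choose $X(0)$, and for $k\ge1$ set

$$X(k)=\sum_{i=1}^Nw_i\Big(X(k-1)+\mu A_i^T\big(F_i-A_iX(k-1)B_i\big)B_i^T\Big).$$

Theorem 5.1 of [2] allows zero weights without any further condition, and in that form it is false (Example 5.2). The following theorem identifies exactly the weights for which it holds.

**Theorem 4.1** *Suppose that (1.1) has a unique solution $X$ and that $0<\mu<2/L$.*

*(i) If every $w_i$ is positive, then Algorithm 2 converges to $X$ from every $X(0)$. With $\delta=\min\{1-t,tw_1,\dots,tw_N\}$,*

$$\|X(k)-X\|_F\le(1-\gamma\delta)^k\,\|X(0)-X\|_F\qquad(k\ge1).$$

*(ii) For general weights, Algorithm 2 converges to $X$ from every $X(0)$ if and only if $X$ is the only common solution of the equations with $w_i>0$.*

*Proof* (i) By (2.1), each step applies to the error the operator $(1-t)I+\sum_itw_iU_i$. Apply Lemma 2.2.

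(ii) If the equations with $w_i>0$ determine $X$, discard the others and apply (i). Discarding equations can only decrease $L$, so $\mu$ remains admissible. If these equations have a solution $Y\ne X$, then $X(0)=Y$ gives $X(k)=Y$ for all $k$. □

**Remark 4.1** (Variable step sizes) As in [2, Remark 5.1], replace $\mu$ by $\mu_k$, where $0<\liminf\mu_k\le\limsup\mu_k<2/L$. For some $\varepsilon>0$ and all large $k$, we have $t_k=\mu_kL/2\in[\varepsilon,1-\varepsilon]$. From then on, each step has norm at most one, and each sweep multiplies out to a convex combination of the $U_J$ with all coefficients at least $\varepsilon^N$. So Lemma 2.2 applies with $\delta=\varepsilon^N$. For a simultaneous step with positive weights it applies with $\delta=\varepsilon\min_iw_i$. Both algorithms therefore still converge to $X$, the second under the condition in Theorem 4.1(ii).

**Remark 4.2** (Least squares versions) Suppose that every $A_i$ has full column rank and every $B_i$ has full row rank. Algorithms 2 and 4 of [2] use the correction

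$$\mu(A_i^TA_i)^{-1}A_i^T(F_i-A_iYB_i)B_i^T(B_iB_i^T)^{-1},$$

which equals $\mu(X-Y)$. Each step of either algorithm multiplies the error by $1-\mu$, so both converge for $0<\mu<2$. This proves Theorem 4.2 of [2].

## 5 Examples

In both examples $N=2$, $m=2$, $n=1$, $B_1=B_2=1$, $F_1=F_2=0$, and

$$A_1=(1\ \ 0),\qquad A_2=(\cos\theta\ \ \sin\theta),\qquad 0<\theta\le\pi/2.$$

Thus $X=0$ is the unique solution and $L=1$.

**Example 5.1** Take $\mu=1$, so that $t=\frac12$. The proof of Theorem 3.1 reduces to the identity

$$T_2T_1=\tfrac14(I+U_1+U_2)+\tfrac14U_2U_1.$$

The eigenvalues of $G$ are $1\pm2\cos\theta$, which gives $\|T_2T_1\|\le(1+\cos\theta)/2<1$. The exact norm is $\cos\theta$.

**Example 5.2** Take $w_1=1$, $w_2=0$ and $X(0)=(0\ \ 1)^T$. All hypotheses of [2, Theorem 5.1] hold for any $\mu\in(0,2)$. However, $A_1X(0)=0$, so $X(k)=X(0)\ne X$ for all $k$. The condition in Theorem 4.1(ii) cannot be dropped.

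## 6 Conclusion

When (1.1) has a unique solution, convergence of the cyclic algorithm, and of the simultaneous algorithm with positive weights, follows from $\|I+U_1+\dots+U_N\|<N+1$ and the triangle inequality. We make no claim of a sharp rate. For fixed $t$, the constant $\delta$ in Theorem 3.1 is exponentially small in $N$, and longer arguments such as those in [4, 10] give much better dependence on $N$ in their settings.

## References

1. Ding, J., Liu, Y.J., Ding, F.: Iterative solutions to matrix equations of the form $A_iXB_i=F_i$. Comput. Math. Appl. **59**, 3500–3507 (2010)
2. Tang, Y., Peng, J., Yue, S.: Cyclic and simultaneous iterative methods to matrix equations of the form $A_iXB_i=F_i$. Numer. Algor. **66**, 379–397 (2014)
3. Bauschke, H.H., Noll, D., Phan, H.M.: Linear and strong convergence of algorithms involving averaged nonexpansive operators. arXiv:1402.5460 (2014)
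4. Oswald, P., Zhou, W.: Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. **478**, 131–161 (2015)
5. Hansen, P.C., Hochstenbach, M.E.: On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498 (2026)
6. Nelson, S., Neumann, M.: Generalizations of the projection method with applications to SOR theory for Hermitian positive semidefinite linear systems. Numer. Math. **51**, 123–141 (1987)
7. Bru, R., Elsner, L., Neumann, M.: Convergence of infinite products of matrices and inner–outer iteration schemes. Electron. Trans. Numer. Anal. **2**, 183–193 (1994)
8. Combettes, P.L., Yamada, I.: Compositions and convex combinations of averaged nonexpansive operators. arXiv:1407.5100 (2014)
9. Jadbabaie, A., Lin, J., Morse, A.S.: Coordination of groups of mobile autonomous agents using nearest neighbor rules. IEEE Trans. Automat. Control **48**, 988–1001 (2003)
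10. Kwon, Y., Jones, G., Qin, Q.: Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229 (2026)
11. Gaitonde, J., Mossel, E.: Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136 (2024)
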